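# LOCATING THE DISK OF LARGEST CHANGE IN NEAR-LINEAR TIME IN 2D RANDOM FIELDS WITH BOUNDED DENSITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the problem of computing the disk on which two planar samples of size $n$ differ most. Known algorithms take about $n^3$ steps to find this disk exactly, and about $n^{3/2}$ steps to find it within the sampling error. We show that $n(\log n)^{O(1)}$ steps suffice for samples from bounded densities on a square, with no assumption on the smoothness, shape or size of the change. If the densities are bounded above, a randomized algorithm maximizes the absolute change over all disks to within $o(n^{-1/2})$. If they are also bounded below, an *exact* maximizer among the disks centered in the square, of radius at most half its side, is found with high probability in near-linear expected time. The exact result covers the absolute change, the relative change and the two-sided Bernoulli scan statistic.

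*Index Terms* - Nonparametric change estimation, Maximum discrepancy disk, Spatial scan statistic, Near-linear time algorithms.

## 1. INTRODUCTION

Suppose that a fusion center receives the locations of $n$ alarmed sensors in each of two rounds, and must name the area where the alarms have changed most. A pollutant or an infection spreads outward from its source, so disks are the first shapes to try. He, Tong and Swami [1] proposed to report the member of a given class with the largest absolute or relative difference between its two empirical probabilities. The circular scan statistic of epidemiology [2] is a maximization of the same kind.

For disks, the obstacle is computation. The sampling error is of order $n^{-1/2}$ and a disk has three parameters, so about $n^{3/2}$ candidates differ noticeably from each other. A coarse search cannot safely discard any of them. For example, alarms may increase just inside an unknown circle and decrease just outside it, in two rings of width slightly above $n^{-1/2}$. That circle bounds the best disk, yet the two rings cancel at coarser resolutions.

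We show that in a field with bounded densities the candidates need not be examined one by one. The counts of all disks have an approximate description of near-linear size, and that description can be computed in near-linear time.

### 1.1. Related Work

The absolute and relative $\mathcal A$-distances come from Kifer, Ben-David and Gehrke [3]. Algorithms for disks, rectangles and stripes in sensor fields were given in [4]. After lifting to $\mathbb R^3$, the exact problem for disks can be solved in $O(n^3)$ time [5]. The fastest approximation known to us, by Matheny and Phillips [6], has additive error $\epsilon$ and takes $O(n+\epsilon^{-3}\log^4(1/\epsilon))$ time. These bounds hold for arbitrary point sets, but we know of no better ones for bounded densities. There, one fast Fourier transform (FFT) per radius also costs about $\epsilon^{-3}$.

For halfplanes and axis-aligned rectangles, time near $\epsilon^{-2}$ is known for the absolute change [6, 7]. Eden, Glinskih and Raskhodnikova [8] ask whether gaps between sample size and running time are inherent in the agnostic learning of natural geometric classes. Near-linear multiscale scans [9, 10] attain optimal detection of a region with an elevated mean, but they do not maximize the score under an arbitrary change.

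We use several earlier ideas. The mean-square use of the Fourier decay of a disk goes back to Kendall [11]. Atherton and Kerbyson [12] superpose many radii in one convolution kernel as a practical circle detector. Random signs and bit tests for finding the large entries of a vector are from [13, 14], and Pagh [15] computes such a sketch of a matrix product by the FFT. Raising the precision until random noise isolates the optimum follows Beier and Vöcking [16].

### 1.2. Summary of Results and Organization

For densities bounded above, we reduce the time for maximizing the absolute change within the sampling error from about $n^{3/2}$ to near-linear (Theorem 1). The same method finds the best disk in an arbitrary bounded $N\times N$ image, up to $o(N)$, in about $N^2$ steps instead of $N^3$ (Corollary 1). For densities bounded above and below, and disks centered in the field with radius at most half its side, we compute both estimators of [1] exactly, with high probability, in near-linear expected time (Theorem 2).

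Section 2 gives the model and Section 3 the scores. Section 4 defines the estimator and states the results. Section 5 contains the proofs, and Section 6 comments on the assumptions.

## 2. PROBLEM STATEMENT

The field is $\Omega=[0,1]^2$. For $i=1,2$, we observe $n$ i.i.d. points from a distribution $P_i$ on $\Omega$ with unknown density $p_i$. The two collections are independent, and $S_i$ denotes the empirical probability measure of the $i$th. For a known constant $K\ge1$ we use the conditions

**(U)** $p_1,p_2\le K$ on $\Omega$;  **(L)** $p_1,p_2\ge 1/K$ on $\Omega$.

For $\theta=(c,r)\in\mathbb R^2\times[0,\infty)$, define the disk and the ring
$$D_\theta=\{x:|x-c|\le r\},\qquad R(\theta,w)=\{x:\big||x-c|-r\big|\le w\}.$$
Let $\mathcal D$ be the class of all disks, and let $\mathcal D_0$ consist of those with $c\in\Omega$ and $r\le1/2$.

Write $\ell=\log n$. Constants, including those in $O(\cdot)$ and $\asymp$, may depend on $K$. The notation $\tilde O(\cdot)$ also hides an absolute power of $\ell$. We assume $n\ge n_0(K)$, since smaller samples can be searched exhaustively. Time is measured on a real RAM with random bits, elementary functions and roots of constant-degree polynomials.

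We need two standard facts. First, disks and rings have finite VC-dimension. Hence, if $S$ is the empirical measure of $k\le n$ i.i.d. points from any $P$, then with probability at least $1-n^{-12}$,
$$|S(R)-P(R)|\le C\Big(\sqrt{\ell P(R)/k}+\ell/k\Big)\quad\text{for all disks and rings }R. \tag{1}$$
Also,
$$\mathbb E\sup_{D\in\mathcal D}|S(D)-P(D)|\le C/\sqrt k. \tag{2}$$
Both constants are absolute [17]. Second, given $q$ polynomials of degree at most two in three variables, one can find a point in each realizable sign pattern in $q^{O(1)}$ time [18].

## 3. ESTIMATION FORMULATION

**Definition 1 (Scores)** *Let $H(t)=t\log t+(1-t)\log(1-t)$. A score is one of the following functions on $[0,1]^2$, with $0/0=0$:*
$$f_d(a,b)=|a-b|,\qquad f_\phi(a,b)=\frac{|a-b|}{\sqrt{(a+b)/2}},$$
$$f_{LR}(a,b)=\sqrt{H(a)+H(b)-2H\big(\tfrac{a+b}2\big)}.$$
*Given a score $f$, put $F(\theta)=f(S_1(D_\theta),S_2(D_\theta))$.*

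Maximizing $F$ for $f_d$ and $f_\phi$ gives the two estimators of [1]. The quantity $nf_{LR}^2$ is the two-sided log-likelihood ratio of the Bernoulli scan model [2]. As in [1], the *linear cost* of a disk $D$ is
$$\sup_{D'\in\mathcal D}|P_1(D')-P_2(D')|-|P_1(D)-P_2(D)|.$$

We use only the following properties of the scores. For $0<s\le1/2$, let
$$I_s=\Big[\frac{s^2}{10K},\ \min\Big\{4Ks^2,\,1-\frac1{10K}\Big\}\Big].$$
Set $\lambda=1$ for $f_d$, and $\lambda=1/s$ for the other two scores.

**Lemma 1** *Each score has convex sublevel sets. There is $L=L(K)\ge1$ such that, for arguments in $I_s$,*
$$|f(a,b)-f(a',b')|\le L\lambda\max\{|a-a'|,|b-b'|\}, \tag{3}$$
$$f(a',b)-f(a,b)\ge\frac\lambda L|a'-a|\quad\text{if } b\le a\le a'\text{ or }a'\le a\le b. \tag{4}$$

*Proof:* The functions $f_d$ and $f_\phi^2$ are convex. So is $f_{LR}^2$, which is the sum of the binary relative entropies of $a$ and of $b$ with respect to $(a+b)/2$.

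The scores are symmetric and continuous. It therefore suffices to show that, for $a\ne b$, the derivative $\partial_af$ has the sign of $a-b$ and magnitude $\asymp\lambda$. This is clear for $f_d$. For $f_\phi$,
$$\partial_af_\phi=\operatorname{sign}(a-b)\frac{a+3b}{\sqrt2\,(a+b)^{3/2}}.$$
On $I_s$ we have $H''\asymp s^{-2}$. Hence $f_{LR}^2\asymp(a-b)^2/s^2$, and $\partial_af_{LR}^2=H'(a)-H'(\frac{a+b}2)$ has the sign of $a-b$ and magnitude $\asymp|a-b|/s^2$. $\blacksquare$

A disk with $c\in\Omega$ and $s/2\le r\le s\le 1/2$ has at least a quarter of its area in $\Omega$. Under (U) and (L),
$$\frac{\pi s^2}{16K}\le P_i(D_\theta)\le\min\Big\{\pi Ks^2,\ 1-\frac{1-\pi/4}K\Big\}.$$
If $ns^2\ge\ell^5$ and (1) holds for $S_i$, the sampling error is $o(s^2)$. Consequently,
$$\text{every number within }s^2/(20K)\text{ of }S_i(D_\theta)\text{ lies in }I_s. \tag{5}$$

## 4. CHANGE ESTIMATOR AND RUNNING TIME

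A *cube* is a closed dyadic cube in the parameter box $[0,1]^3$. For a cube of side $h$ whose radii are at most $s\le1$, necessarily $h\le s$, and we set
$$\tau=\tau(s,h)=\frac1\ell\sqrt{\frac{sh}n}.$$
This is slightly below the standard deviation of the empirical mass of a ring of area $sh$. The main subroutine approximates all disk counts in the cube to this accuracy.

**Proposition 1 (Sketch)** *Assume (U). There is an event $\mathcal E$ of probability at least $1-n^{-10}$, determined by the samples and implying (1) for $S_1$ and $S_2$, with the following property.*

*After $\tilde O(n)$ preprocessing, let $Q$ be any cube of side $h$ with radii at most $s$ and $nsh\ge\ell^5$. In $\tilde O(ns^2)$ time, a randomized procedure divides $Q$ into $\tilde O(ns^2)$ cubes and returns functions $\tilde u_1,\tilde u_2$ that are trilinear on each of them and can be evaluated in $\tilde O(1)$ time. On $\mathcal E$, with probability at least $1-n^{-15}$ over its random choices,*
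$$|\tilde u_i(\theta)-S_i(D_\theta)|\le\tau\qquad\text{for all }\theta\in Q,\ i=1,2. \tag{6}$$

On each piece, $(\tilde u_1,\tilde u_2)$ is a convex combination of its eight vertex values. The sublevel sets of $f$ are convex, so
$$\tilde F(Q)=\max_{\theta\in Q}f(\tilde u_1(\theta),\tilde u_2(\theta))$$
is attained at a vertex of a piece. It can thus be computed in $\tilde O(ns^2)$ time.

**Theorem 1** *Assume (U). A randomized algorithm runs in $\tilde O(n)$ time and, with probability at least $1-n^{-2}$, returns a disk $\hat D$ with*
$$|S_1(\hat D)-S_2(\hat D)|\ge\max_{D\in\mathcal D}|S_1(D)-S_2(D)|-\frac5{\sqrt n\log n}.$$
*Its average linear cost is at most $C/\sqrt n$, where $C$ is absolute.*

**Corollary 1** *Let $g$ be any $N\times N$ image with values in $[-1,1]$, viewed as a function that is constant on the unit pixels of $[0,N]^2$ and zero outside. Among disks centered in the image with radius at most $N$, one that maximizes $\int_Dg$ to within $N/\log N$ can be found in $N^2(\log N)^{O(1)}$ time, with probability at least $1-N^{-2}$.*

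For the exact problem, we apply the sketch to smaller and smaller cubes.

**Definition 2 (Estimator)**

1. *For $s=\frac12,\frac14,\dots$, as long as $ns^2\ge2\ell^5$, cut $\Omega\times[s/2,s]$ into $4/s^2$ root cubes of side $s/2$. At the first $s$ with $ns^2<2\ell^5$, cut $\Omega\times[0,s]$ into cubes of side $s$ and call them final.*
2. *For each root separately, start from the list containing that root. For $h=s/4,s/8,\dots$, as long as $nsh\ge\ell^5$, replace every listed cube by its eight children of side $h$. Compute $\tilde F$ for each child, and keep those within $2L\lambda\tau(s,h)$ of the largest value in the list. Call the cubes in the last list final.*
3. *Maximize $F$ exhaustively on every final cube, and return the best disk found.*

*The procedure stops with an arbitrary answer if it exceeds $n^4$ steps or meets an undefined score.*

**Theorem 2** *Assume (U) and (L), and let $f$ be any of the three scores. The estimator of Definition 2 runs in expected time $\tilde O(n)$. With probability at least $1-n^{-2}$, it returns an exact maximizer of $f(S_1(D),S_2(D))$ over $D\in\mathcal D_0$. The probability and the expectation are over the samples and the random choices of the algorithm.*

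## 5. PERFORMANCE ANALYSIS

### 5.1. Cost and Accuracy of the Sketch

We first expand the disk counts over a sequence of grids. Let the *mesh* $w$ be a power of two. For $x\in w\mathbb Z^2$, let $\square_x$ be the square of side $w$ centered at $x$, and let
$$\eta_x(y)=\prod_{j=1}^2\big(1-|y_j-x_j|/w\big)_+.$$
For a finite signed measure $\nu$, define
$$m_w(x)=\int\eta_x\,d\nu,\qquad \nu_w=w^{-2}\sum_xm_w(x)1_{\square_x}.$$
On the grid $G_w=w\mathbb Z^2\times w\mathbb Z_{\ge0}$, set $U_w\nu(\theta)=\int_{D_\theta}\nu_w$. Extend $U_w\nu$ to all $\theta$ by trilinear interpolation. The *detail* at mesh $w$ is
$$\Delta_w\nu=U_w\nu-U_{2w}\nu.$$

Each of these steps is a local average. Thus $U_w\nu(\theta)=\int\psi\,d\nu$ for a function $0\le\psi\le1$ that equals $1_{D_\theta}$ outside $R(\theta,5w)$. In particular,
$$|U_w\nu(\theta)-\nu(D_\theta)|\le|\nu|(R(\theta,5w)), \tag{7}$$
and $\Delta_w\nu(\theta)$ is the integral of a function bounded by one and supported in $R(\theta,10w)$.

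To prove Proposition 1, we need two lemmas. The first shows that few details are large. At $s=1$ there are about $w^{-3}$ of them, but for a bounded density their squares sum to $O(1)$.

**Lemma 2** *Let $p\in L^2(\mathbb R^2)$ have compact support. If $w\le s$, $r\in w\mathbb Z_{\ge0}$ and $r\le s$, then*
$$\sum_{c\in w\mathbb Z^2}|\Delta_wp(c,r)|^2\le Csw\|p\|_2^2.$$

*Proof:* Let $B_\rho(\xi)=2\pi\rho J_1(\rho|\xi|)/|\xi|$ be the Fourier transform of the indicator of the disk of radius $\rho$ about the origin. Its first two derivatives in $\rho$ are
$$2\pi\rho J_0(\rho|\xi|)\quad\text{and}\quad 2\pi\big[J_0(\rho|\xi|)-\rho|\xi|J_1(\rho|\xi|)\big].$$
The Bessel bounds $|J_0(t)|,|J_1(t)|\le C(1+t)^{-1/2}$ and $|J_1(t)|\le t$ give
$$|\partial_\rho^jB_\rho(\xi)|\le Cs^{1/2}X^{j-3/2},\qquad X=s^{-1}+|\xi|, \tag{8}$$
for $j=0,1,2$ and $0\le\rho\le2s$.

For continuous $g$ of compact support we also have
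$$\sum_{c\in v\mathbb Z^2}|g(c)|^2\le Cv^{-2}\int|\hat g(\xi)|^2(1+v|\xi|)^3d\xi. \tag{9}$$
Indeed, when the right side is finite, the values $g(c)$ are proportional to the Fourier coefficients of $\sum_{k\in\mathbb Z^2}\hat g(\xi+2\pi k/v)$. Apply Parseval's identity and then Cauchy–Schwarz, using $\sup_\xi\sum_k(1+|v\xi+2\pi k|)^{-3}<\infty$.

Put $u(\theta)=\int_{D_\theta}p$. We bound two kinds of error.

*Pixel error.* Let $v\in\{w,2w\}$ and $e=p-p_v$. By Cauchy–Schwarz, $\|p_v\|_2\le\|p\|_2$, so $\|e\|_2\le2\|p\|_2$. For a Schwartz function $g$,
$$\langle e,g\rangle=\langle p,g-\Pi g\rangle,\qquad \Pi g=\sum_{x\in v\mathbb Z^2}\eta_x\,v^{-2}\!\int_{\square_x}g.$$
The operator $\Pi$ is local, is bounded in $L^2$, and fixes affine functions. On a square $V$ of side $2v$, the function $g$ is within $Cv^2\|\nabla^2g\|_{L^2(V)}$ of an affine function in $L^2(V)$ [19]. Summing over grid cells gives $\|g-\Pi g\|_2\le Cv^2\|\nabla^2g\|_2$. By duality,
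$$\int|\hat e(\xi)|^2\big(1+(v|\xi|)^{-4}\big)d\xi\le C\|p\|_2^2.$$
Now take $\rho\in v\mathbb Z_{\ge0}$ with $\rho\le2s$, and apply (8) and (9) to the function with transform $\hat eB_\rho$:
$$\sum_{c\in v\mathbb Z^2}|(u-U_vp)(c,\rho)|^2\le Csv\int|\hat e|^2\Big(1+\frac1{v|\xi|}\Big)^3d\xi\le Csw\|p\|_2^2. \tag{10}$$

*Interpolation error.* For $y=(y',y_3)\in\{-w,0,w\}^3$ with $r\ge|y_3|$, let
$$\delta_yu(\theta)=u(\theta)-\tfrac12\big[u(\theta+y)+u(\theta-y)\big].$$
As a function of $c$, this has Fourier transform $\hat p\,\mu$, where
$$\mu=\gamma(0)-\tfrac12[\gamma(1)+\gamma(-1)],\qquad\gamma(t)=e^{ity'\cdot\xi}B_{r+ty_3}(\xi).$$
Bounding $\gamma$ and $\gamma''$ by (8) gives $|\mu|\le Cs^{1/2}X^{-3/2}\min\{1,(wX)^2\}$. Hence $|\mu|^2(1+w|\xi|)^3\le Csw^3$, and (9) yields
$$\sum_{c\in w\mathbb Z^2}|\delta_yu(c,r)|^2\le Csw\|p\|_2^2. \tag{11}$$

For $\theta\in G_w$, let $y$ range over the vectors with $y_j=\pm w$ where $\theta_j/w$ is odd and $y_j=0$ elsewhere. Then $U_{2w}p(\theta)$ is the average of the grid values $U_{2w}p(\theta+y)$. This set of vectors is symmetric, so
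$$\Delta_wp(\theta)=(U_wp-u)(\theta)+\operatorname{avg}_y\delta_yu(\theta)+\operatorname{avg}_y(u-U_{2w}p)(\theta+y).$$
There are at most 27 vectors $y$, and the lemma follows from (10) and (11). $\blacksquare$

Fix $S\in\{S_1,S_2\}$, a cube $Q$ as in Proposition 1 with lowest corner $\theta_0=(c_0,r_0)$, and a mesh $1/n\le w\le h/2$. Write $M=h/w$ and
$$\Delta(z,j)=\Delta_wS(c_0+wz,\ r_0+wj),\qquad z\in\mathbb Z^2,\ 0\le j\le M.$$
The second lemma shows that a superposition of many radii costs no more than a single radius.

**Lemma 3** *After $\tilde O(n)$ preprocessing, common to all cubes and meshes, the following holds. Given $J\subseteq\{0,\dots,M\}$, signs $\epsilon_j$ and shifts $v_j\in\{0,\dots,M\}^2$, the array*
$$Y_J(z)=\sum_{j\in J}\epsilon_j\Delta(z+v_j,j),\qquad z\in\{-M,\dots,M\}^2,$$
*can be computed in $\tilde O(sh/w^2)$ time.*

*Proof:* For each mesh in $[1/n,1]$, at most $4n$ masses $m_w(x)$ are nonzero. Sort them and store their running sums along rows. Then
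$$W_w(x)=\sum_{i\ge0}m_w(x-(iw,0))$$
is available by binary search.

Let $\chi_\rho(y)$ be the fraction of $\square_y$ inside the disk of radius $\rho$ about the origin. For $(c,\rho)\in G_w$, summation by parts gives
$$U_wS(c,\rho)=\sum_{y\in w\mathbb Z^2}W_w(c+y)\big[\chi_\rho(y)-\chi_\rho(y+(w,0))\big]. \tag{12}$$
The bracket vanishes unless $y$ is within $2w$ of the circle $|y|=\rho$.

Write the same formula at mesh $2w$, and extend both of its arrays by zero to $w\mathbb Z^2$. Interpolation in $c$ is then convolution with a fixed $3\times3$ array. Interpolation in the radius averages at most two kernels. Therefore
$$\Delta(z,j)=\sum_yW_w(c_0+wz+y)\kappa_j(y)+\sum_yW_{2w}(c_0+wz+y)\kappa'_j(y),$$
where $\kappa_j$ and $\kappa'_j$ have $O(s/w)$ explicit nonzero entries, all within $O(w)$ of the circle $|y|=r_0+wj$.

It follows that $Y_J$ has the same form, with the kernel $\sum_{j\in J}\epsilon_j\kappa_j(y-wv_j)$ and its primed analogue. These kernels are built in $\tilde O(Ms/w)=\tilde O(sh/w^2)$ time. They are supported within $O(h)$ of the circle $|y|=r_0$, hence in $O(s/h)$ disjoint squares of side $h$. The contribution of each square is a correlation of arrays of size $O(M)\times O(M)$, which the FFT computes in $\tilde O(M^2)$ time. The total is $\tilde O(M^2s/h)=\tilde O(sh/w^2)$. $\blacksquare$

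*Proof:* [Proposition 1] Let $\mathcal E$ be the event that (1) holds for both samples and that
$$|\Delta_wS_i(\theta)-\Delta_wP_i(\theta)|\le C\Big(\sqrt{\ell(r+w)w/n}+\ell/n\Big) \tag{13}$$
for $i=1,2$, all meshes $w\in[1/n,1/2]$, and all $\theta\in G_w\cap([-1,2]^2\times[0,1])$. The function integrated in (13) is bounded by one and supported on a set of probability $O((r+w)w)$. Bernstein's inequality and a union bound give $\Pr(\mathcal E)\ge1-n^{-10}$. Assume $\mathcal E$, and treat each pair $(S,P)=(S_i,P_i)$ separately.

*The finest mesh.* By (1) and (7), for $w\le h$ and $\theta\in Q$,
$$|U_wS(\theta)-S(D_\theta)|\le C_1(sw+\ell/n),$$
where we take $C_1\ge1$. Let $w_*$ be the largest mesh with $C_1sw_*\le\tau/4$. The hypothesis $nsh\ge\ell^5$ gives $n\tau\ge\ell^{3/2}$ and $\tau\le sh$. Hence $nsw_*\ge\ell$ and $1/n\le w_*\le h/4$, and $U_{w_*}S$ has error at most $\tau/2$ on $Q$. Moreover,
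$$U_{w_*}S=U_hS+\sum_{w_*\le w\le h/2}\Delta_wS. \tag{14}$$

The first term is determined by eight values, each computed from (12) in $\tilde O(s/h)\le\tilde O(ns^2)$ time. The sum has at most $2\ell$ terms, and each is the trilinear interpolant of its values on $G_w$. It therefore suffices to approximate every $\Delta(z,j)$ with $z\in\{0,\dots,M\}^2$ to within
$$t=\tau/(4\ell).$$

*Energy of one radius.* For $z\in\mathcal Z=\{-M,\dots,2M\}^2$, the details depend only on the mass in $R(\theta_0,Ch)$. The restriction of the density to this ring has squared $L^2$ norm $O(sh)$. Apply Lemma 2 to that restriction, and (13) to the sampling error. Since $nsw\ge\ell$, we obtain for every $j$
$$\frac1{(M+1)^2}\sum_{z\in\mathcal Z}\Delta(z,j)^2\le\sigma^2:=C\Big(\frac{s^2w^3}h+\frac{\ell sw}n\Big). \tag{15}$$

*Finding the large details.* Divide $\{0,\dots,M\}$ into as few groups as possible of size at most $1+\lfloor t^2/(C_2\ell\sigma^2)\rfloor$, where $C_2$ is a large constant. For a group $J$, let $J_b$ be the set of its members whose $b$th binary digit is one. In one *trial*, draw independent uniform signs $\epsilon_j$ and shifts $v_j$. Then compute $Y_J$ and the $O(\ell)$ arrays $Y_{J_b}$ by Lemma 3.

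Fix a target $(z,j)$ with $j\in J$. For $J'$ equal to $J$ or to some $J_b$,
$$Y_{J'}(z-v_j)=1_{\{j\in J'\}}\epsilon_j\Delta(z,j)+\sum_{i\in J'\setminus\{j\}}\epsilon_i\Delta(z-v_j+v_i,i).$$
Given $v_j$, each $z-v_j+v_i$ is uniform on $(M+1)^2$ points of $\mathcal Z$. The signs are independent, so by (15) the last sum has mean square at most $(|J|-1)\sigma^2\le t^2/(C_2\ell)$. By Chebyshev's inequality and a union bound, all $O(\ell)$ such sums are at most $t/4$ in absolute value with probability at least $3/4$. Call the trial *good* for the target when this happens.

In each trial, every position $z'$ defines the integer $j'$ whose $b$th digit is one exactly when $|Y_{J_b}(z')|>t/2$. If $j'\in J$ and $z'+v_{j'}\in\{0,\dots,M\}^2$, it *nominates* the pair $(z'+v_{j'},j')$. A target with $|\Delta(z,j)|>t$ is nominated by $z'=z-v_j$ in every trial that is good for it.

Run $C\ell$ independent trials. There are $O(n^3)$ targets over all meshes and both samples. By Hoeffding's inequality, with probability at least $1-n^{-15}$, more than half of the trials are good for each target. Estimate a nominated detail by the median over trials of $\epsilon_jY_J(z-v_j)$, and estimate every other detail by zero. All errors are then at most $t$. Inserting these estimates in (14) defines $\tilde u$ and proves (6).

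*Running time.* We have $sh/n=\ell^2\tau^2$ and $\tau=O(sw)$. By (15), the number of groups is at most
$$1+O(\ell M\sigma^2/t^2)=\tilde O(s^2w^2/\tau^2).$$
Each group costs $\tilde O(sh/w^2)$, including its $\tilde O(M^2)$ nominations. Each mesh therefore costs
$$\tilde O(s^3h/\tau^2)=\tilde O(ns^2),$$
whether or not $\mathcal E$ holds. This also bounds the number of nominated grid points.

Finally, for each nominated point of $G_w$, from either sample, mark the at most eight subcubes of $Q$ of side $w$ that touch it. Starting from $Q$, split every cube that strictly contains a marked cube. This gives $\tilde O(ns^2)$ pieces, on each of which $\tilde u_1$ and $\tilde u_2$ are trilinear. An evaluation looks up eight details per mesh. $\blacksquare$

### 5.2. Number of Surviving Cubes

The true score may be flat, or may have many equal peaks. We show that sampling noise nevertheless keeps the lists in Definition 2 short.

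**Proposition 2** *Assume (U) and (L). Let $Q_0$ be a root with radii in $[s/2,s]$, and let $F^*=\max_{Q_0}F$. For dyadic $h\le s/2$ with $nsh\ge\ell^5$, let $Z_h$ count the cubes $Q\subseteq Q_0$ of side $h$ with*
$$\max_QF\ge F^*-4L\lambda\tau. \tag{16}$$
*Then $\mathbb E[Z_h1_{\mathcal E}]=O(1)$.*

This is trivial if $h>s/100$, so assume $h\le s/100$. Fix $Q$, with lowest corner $\theta_0=(c_0,r_0)$. There is an interval of angles of length $\pi/6$ along which all segments of length $r_0+4h\le0.52$ from $c_0$ stay in $\Omega$. For $c_0\in[0,\frac12]^2$ it is $[\pi/6,\pi/3]$, and the other cases follow by reflection.

In polar coordinates about $c_0$, let $A_-$ and $A_+$ be the regions with these angles and with radii in $[r_0-4h,r_0-3h]$ and $[r_0+3h,r_0+4h]$, respectively. Both have area $\asymp sh$. Every disk with parameters in $Q$ contains $A_-$ and misses $A_+$. Let $V_\pm$ be the uniform distribution on $A_\pm$.

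**Lemma 4** *If $\theta\in Q_0$ and $|\theta-\theta_0|\ge\beta h$, then $|V_-(D_\theta)-V_+(D_\theta)|\le C\beta^{-1/2}$.*

*Proof:* Let $\delta=|c-c_0|\le s$. For the point $x$ with polar coordinates $(\rho,\alpha)$ and $|\rho-r_0|\le4h$,
$$|x-c|^2-r^2=a_0-a_1\cos(\alpha-\alpha_0)+O(sh),$$
where $a_0=r_0^2+\delta^2-r^2$, $a_1=2r_0\delta$, and $\alpha_0$ is the direction of $c-c_0$. Since $|a_0|\ge s|r-r_0|-s\delta$ and $a_1\ge s\delta$, we have $\max\{|a_0|,a_1\}\ge\beta sh/3$.

The cosine lies in a given interval of length $\epsilon$ on a set of angles of measure $O(\sqrt\epsilon)$. Thus, outside a set of angles of measure $O(\beta^{-1/2})$, the main term exceeds the error term in absolute value. At such angles, the whole radial segment is inside $D_\theta$ or the whole segment is outside. The angle has the same uniform law under $V_-$ and $V_+$, which proves the claim. $\blacksquare$

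*Proof:* [Proposition 2] We move a few points between $A_+$ and $A_-$. This hardly changes the law of the sample, but if (16) holds it forces the maximizer to lie near $Q$. Let
$$k=\lceil8L^2n\tau\rceil,\qquad\text{so that}\quad \ell^{3/2}\le k=O(\sqrt{nsh}/\ell).$$

By (L), we can write $P_1=q_-V_-+q_+V_++(1-q_--q_+)V_0$, where $q_\pm=\operatorname{area}(A_\pm)/K\asymp sh$ and $V_0$ is a probability measure. Generate $S_1$ by drawing multinomial counts $(N_-,N_+,N_0)$ and taking that many initial terms from three independent i.i.d. sequences with laws $V_-,V_+,V_0$. Call the counts *typical* if $|N_\pm-nq_\pm|\le C\sqrt{\ell nsh}$. They are typical with probability at least $1-n^{-10}$, and in that case $N_\pm\ge k$.

For $\omega\in\{1,-1\}$ and typical counts, let $S_1^\omega$ use the same sequences with the counts $(N_-+\omega k,\,N_+-\omega k,\,N_0)$. For $\omega=1$, the probability of the shifted counts divided by that of the original counts is
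$$\prod_{i=1}^k\frac{(N_+-i+1)/q_+}{(N_-+i)/q_-}=\Big(1+O\big(\sqrt{\ell/(nsh)}\big)\Big)^k=1+O(\ell^{-1/2}).$$
The case $\omega=-1$ is symmetric. The shift is injective, so for every event $\mathcal H$ about the two samples,
$$\Pr\{\text{typical counts},\ (S_1^\omega,S_2)\in\mathcal H\}\le2\Pr\{(S_1,S_2)\in\mathcal H\}. \tag{17}$$

We also have
$$S_1^\omega-S_1=\omega\,\frac kn\,(T_--T_+),$$
where, given the counts, $T_\pm$ is the empirical measure of $k$ i.i.d. points from $V_\pm$. For $\theta\in Q$, we have $T_-(D_\theta)-T_+(D_\theta)=1$. Choose a large constant $\beta=\beta(K)$. By Lemma 4, (1) and $k\ge\ell^{3/2}$, except with probability $O(n^{-10})$,
$$|T_-(D_\theta)-T_+(D_\theta)|\le\frac1{4L^2}\quad\text{for all }\theta\in Q_0\text{ with }|\theta-\theta_0|\ge\beta h, \tag{18}$$
for both values of $\omega$.

Suppose that $\mathcal E$, (16) and (18) hold and that the counts are typical. Let $\theta_1$ maximize $F$ on $Q$. Take $\omega=1$ if $S_1(D_{\theta_1})\ge S_2(D_{\theta_1})$, and $\omega=-1$ otherwise. Write $F^\omega$ for the score computed from $(S_1^\omega,S_2)$. Since $k/n=o(s^2)$, (5) allows us to use Lemma 1. By (4),
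$$F^\omega(\theta_1)\ge F^*-4L\lambda\tau+\frac{\lambda k}{Ln}\ge F^*+\frac{\lambda k}{2Ln}.$$
By (3) and (18), every $\theta\in Q_0$ with $|\theta-\theta_0|\ge\beta h$ satisfies
$$F^\omega(\theta)\le F^*+\frac{\lambda k}{4Ln}.$$
Thus $(S_1^\omega,S_2)$ belongs to the event $\mathcal H_Q$ that all maximizers over $Q_0$ lie within $\beta h$ of $\theta_0$. Applying (17) for both signs gives
$$\Pr\{\mathcal E\text{ and (16)}\}\le4\Pr(\mathcal H_Q)+O(n^{-10}).$$

A maximizer always exists, because $F$ takes finitely many values. Any pair of samples therefore belongs to $\mathcal H_Q$ for only $O(\beta^3)$ cubes $Q$. Summing over the at most $n^3$ cubes completes the proof. $\blacksquare$

### 5.3. Total Running Time

*Proof:* [Theorem 1] Disks with distant centers are handled by inversion. Fix four points outside $\Omega$ that lie on no common circle or line. This condition is the nonvanishing of a determinant, so it survives small perturbations. Hence there is $\delta>0$ such that every circle stays at distance at least $\delta$ from one of the four points. We may also assume that each point is at distance at least $\delta$ from $\Omega$.

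For each of these points $q$, apply the map
$$x\mapsto\Big(\frac12,\frac12\Big)+\frac\delta2\,\frac{x-q}{|x-q|^2}.$$
It sends $\Omega$ into $\Omega$, and the image densities are $O(K)$. It also sends every circle at distance at least $\delta$ from $q$ to a circle contained in $\Omega$.

Apply Proposition 1 to each of the four transformed pairs of samples, with $Q=[0,1]^3$ and $s=h=1$. Among the four results, select a parameter that maximizes $|\tilde u_1-\tilde u_2|$.

Under one of the maps, an optimal disk becomes a closed disk or the complement of an open disk, with parameters in $Q$. Complementation does not change $|S_1-S_2|$, and almost surely no circle contains four sample points. So, except with probability $O(n^{-10})$, the selected parameter loses at most $4\tau+6/n\le5/(\ell\sqrt n)$.

Its preimage is a disk, a halfplane or the complement of an open disk. In each case a closed disk containing the same sample points, or exactly the other sample points, is found in $O(n)$ time. Return this disk.

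Its linear cost is at most its empirical loss plus $2\sum_i\sup_{D\in\mathcal D}|S_i(D)-P_i(D)|$. The bound on the average cost follows from (2). $\blacksquare$

*Proof:* [Corollary 1] Rescale the image to $\Omega$ and put $n=N^2$. Run the procedure of Proposition 1 with $s=h=1$ and with $S=P$ equal to the signed measure $g\,dx$. Because $|g|\le1$, the bound at the finest mesh follows from (7), and (15) follows from Lemma 2. There is no sampling error.

The meshes used satisfy $w^{-2}=\tilde O(N^2)$, so their tables are computed in $\tilde O(N^2)$ time. Maximizing $\tilde u$ loses at most $2\tau=1/(N\log N)$, which is $N/\log N$ in pixel units. $\blacksquare$

*Proof:* [Theorem 2] Ignore the time limit at first. The sketch is called on $O(n^3)$ cubes at most. Let $\mathcal G$ be the event that $\mathcal E$ holds and that every call satisfies (6). Then $\Pr(\mathcal G)\ge1-2n^{-10}$.

On $\mathcal G$, relations (3), (5) and (6), with $\tau=o(s^2)$, give
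$$\big|\tilde F(Q)-\max_QF\big|\le L\lambda\tau$$
for every examined cube. By induction, a cube containing a maximizer over its root is never discarded. Step 3 therefore returns an exact maximizer over $\mathcal D_0$. The largest estimate in each list is at least $F^*-L\lambda\tau$, so every retained cube satisfies (16).

A final cube has $nsh<2\ell^5$. Only points in $R(\theta_0,3h)$ can change membership as $\theta$ ranges over it, and by (1) there are $O(\ell^5)$ such points. We list them, and count the points that are always inside, by scanning the $O(ns^2)$ sample points in the nearby grid squares of side $s$.

We then enumerate the sign patterns of the polynomials $|x-c|^2-r^2$ for the listed points $x$, together with the six constraints of the cube. This maximizes $F$ on the cube in $\ell^{O(1)}$ further steps. A final cube thus costs $\tilde O(ns^2)$, as does a call to the sketch.

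There are $O(\ell)$ values of $s$. Each has $O(s^{-2})$ initial cubes and $O(\ell)$ values of $h$. By Proposition 2, the running time $T$ satisfies
$$\mathbb E[T1_{\mathcal G}]\le\tilde O(n)+\sum_sO(s^{-2})\cdot O(\ell)\cdot\tilde O(ns^2)=\tilde O(n).$$
With the time limit, the complement of $\mathcal G$ adds at most $2n^{-6}$ to the expectation. By Markov's inequality, the limit is reached on $\mathcal G$ with probability $\tilde O(n^{-3})$. The total probability of error is therefore at most $n^{-2}$. $\blacksquare$

## 6. CONCLUSION

We have studied the computation of the disk of largest change between two random collections in the plane. Under the stated density conditions, it costs no more than reading the data, up to logarithmic factors. The reason is the curvature of the circle. The Fourier transform of a disk decays with exponent $3/2$, which is half the number of its parameters, so each resolution has only about $\epsilon^{-2}$ details larger than $\epsilon$.

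Unlike the estimators of [1], our guarantees are not distribution-free. The upper bound on the densities controls the energy of the details and the finest grid. The lower bound and the restriction to $\mathcal D_0$ are used only in Theorem 2, where they keep the scores regular and supply noise along every circle. We have not optimized the logarithmic factors. Whether near-linear time is possible for arbitrary distributions is left open.
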